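# Sharp Generalisation Bounds for Approximate Maximum Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a high-probability bound on the error of an approximate maximum margin classifier in terms of its dual coefficients and its duality gap. Patterns with small coefficients contribute almost exponentially little. For the exact Support Vector Machine the bound implies the sharp radius-margin and support vector bounds, and it can be smaller than both by a factor almost as large as the sample size. We also determine the price of approximation. With $m$ patterns of radius $R$ and maximum margin $\gamma$, settling for a fraction $1-\epsilon$ of the margin costs an error of order at most $(s/m)\ln(e+m/s)$, where $s=\epsilon R^2/\gamma^2$. This order is attained once $s\ge2$, but cyclic Perceptron-like algorithms avoid the logarithm of $m$. The results extend to soft margins.

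## 1 Introduction

Large margins are sought because they are expected to lead to few errors on unseen data. The Support Vector Machine (SVM) maximises the margin exactly. Perceptron-like algorithms such as ALMA [9] and the CRAMMA algorithm of Tsampouka and Shawe-Taylor [20] reach a fraction $1-\epsilon$ of it, at a cost which grows quickly as $\epsilon$ decreases. In one experiment of [20], going from 85% to 99.5% of the maximum margin multiplies the number of updates by about 280.

Existing theory does not say what this effort buys. Bounds that hold for all hyperplanes with a given margin change only by a constant factor when the margin is halved. The finer bounds known for the SVM concern the exact optimum, which an iterative algorithm does not normally reach. The finest of them, the leave-one-out bounds, moreover control only the expected error.

Here we prove a bound of leave-one-out type which holds with high probability and simultaneously for all approximate solutions. It can be evaluated from the coefficients that a Perceptron-like algorithm accumulates while it runs. We then show that, for every distribution, an approximate solution errs on few of the patterns which the SVM classifies correctly with some margin. The dependence on $\epsilon$ in both results is optimal.

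Section 2 classifies the known bounds. The main bound is proved in Sect. 3, and the price of approximation is the subject of Sect. 4. Section 5 treats the soft margin. Section 6 gives lower bounds and Sect. 7 our conclusions.

## 2 Taxonomy of Generalisation Bounds for Large Margin Classifiers

As in [20], we work in the augmented space and reflect the negatively labelled patterns, so that all hyperplanes pass through the origin. The training patterns $y_1,\dots,y_m$ and a test pattern $y$ are independent draws from one distribution on the ball of radius $R$ of a separable Hilbert space. The error of a weight vector $w$ is $\mathrm{er}(w)=\Pr(w\cdot y\le0)$. We write $C$ for absolute constants, which we do not optimise, and ignore questions of measurability.

For a separable sample let $\gamma_{\rm d}=\max_{\|u\|=1}\min_i u\cdot y_i$ be the maximum directional margin and let $K=R^2/\gamma_{\rm d}^2$. A hyperplane is *$\epsilon$-approximate* if its directional margin is at least $(1-\epsilon)\gamma_{\rm d}$. We always take $\epsilon\le\frac12$. We shall often use the increasing function

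$$\lambda(s)=s\ln(e+m/s)\ge s,\qquad \lambda(0)=0 .$$

Hard and soft margin classifiers minimise $\frac12\|w\|^2+\sum_i\ell(w\cdot y_i)$ for a fixed convex loss $\ell$. Let $\ell^*$ be its convex conjugate. The difference between this objective at $w$ and the dual objective at $\alpha\in[0,\infty)^m$ is the duality gap

$$G(w,\alpha)=\frac12\Big\|w-\sum_i\alpha_iy_i\Big\|^2+\sum_i g(w\cdot y_i,\alpha_i),\qquad g(z,\alpha)=\ell(z)+\ell^*(-\alpha)+\alpha z\ge0 . \tag{1}$$

For the hard margin, $\ell(z)$ is $0$ if $z\ge1$ and $\infty$ otherwise, so that $g(z,\alpha)=\alpha(z-1)$ for $z\ge1$. The SVM solution $w^*$ and its multipliers satisfy $w^*=\sum_i\alpha^*_iy_i$ and $\sum_i\alpha_i^*=\|w^*\|^2=\gamma_{\rm d}^{-2}$. Hence an $\epsilon$-approximate $w$, scaled so that $\min_iw\cdot y_i=1$, has

$$R^2G(w,\alpha^*)=\tfrac12R^2\left(\|w\|^2-\|w^*\|^2\right)\le3\epsilon K . \tag{2}$$

The known bounds fall into four broad categories. We quote them up to constants and omit the confidence term $\ln(1/\delta)/m$.

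*Uniform bounds* hold for all hyperplanes. The tight form, due to Larsen and Schalburg [18] following [11], gives $\lambda(K)/m$ for $\epsilon$-approximate hyperplanes, however small $\epsilon$ is.

*Compression and deletion bounds* use the way in which the solution is obtained. Stable compression gives $N_{\rm sv}/m$ for an SVM with $N_{\rm sv}$ support vectors, and $t/m$ for a cyclic mistake-driven algorithm making $t$ updates [3,4,13]. The latter becomes worse as $\epsilon$ decreases. Hanneke and Kontorovich [14] recently proved the sharp bound $K/m$ for the exact hard margin SVM.

*Stability bounds* [2,17] apply to soft margins. They contain a term at least proportional to an a priori bound on $\alpha_iR^2$.

*Leave-one-out bounds* [15,16,21] use the individual multipliers. For the hard margin, the $i$-th pattern can be misclassified after being left out only if $\alpha_i^*\|y_i\|^2\ge1$. The number of such patterns is at most $\min\{K,N_{\rm sv}\}$ and may be far smaller. These bounds, however, concern the expected error of the exact solution.

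What is missing is a bound which sees the individual multipliers, holds with high probability and survives approximation. Bounds for nearly maximal margins that go beyond uniform convergence have been obtained for particular distributions [10]. Ours hold for all distributions.

## 3 The Dual Bound

Fix a level $\theta>0$; for the hard margin one may take $\theta=1$. Given $w$ and $\alpha$, define the *load* of the $i$-th pattern and the scaled gap by

$$a_i=\begin{cases}\min\{1,\alpha_i\|y_i\|^2/\theta\}&\text{if } w\cdot y_i\ge\theta,\\ 1&\text{otherwise,}\end{cases}\qquad\qquad s=\frac{R^2G(w,\alpha)}{\theta^2} . \tag{3}$$

A pattern is *heavy* if $a_i=1$ and *light* otherwise. Fix also a probability density $\omega$ on $[0,1]$ and put

$$\psi(a)=\int_0^a\omega(x)\,dx,\qquad \kappa=\int_0^1\ln\frac1{\omega(x)}\,dx\ge0 .$$

We assume that $\kappa$ is finite. For $\psi(a)=a$ we have $\kappa=0$. The much smaller function $\psi(a)=\exp(1-a^{-\beta})$ has finite $\kappa$ for every $0<\beta<1$.

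**Theorem 1.** *Fix $\ell$, $\theta$, $\psi$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $w$ and all $\alpha\ge0$ with finite gap satisfy*

$$\mathrm{er}(w)\le\frac{Ce^{2\kappa}}m\left(\sum_{i=1}^m\psi(a_i)+\lambda(s)+\ln\frac e\delta\right). \tag{4}$$

The proof rests on three lemmas. Two of its ideas come from [14]: the reduction to counting sets of deleted patterns, and the use of the optimality conditions to relate the entropy of a random such set to the variance of its separator. In [14] the patterns are revealed one at a time. We instead observe the separator through Gaussian noise, as in stochastic localisation [7], which lets us charge each pattern according to its own load. Heavy patterns are removed by a random restriction in the manner of [5].

**Lemma 1.** *Let a rule assign to every sequence $S$ of $m$ patterns a collection $\mathcal W(S)$ of subsets of the pattern space. Given $y_1,\dots,y_{m+q}$, call a set $B$ of $q$ indices admissible if some member of $\mathcal W((y_i)_{i\notin B})$ contains every $y_i$ with $i\in B$. If there are never more than $F$ admissible sets, then*

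$$\Pr\big(\text{some member of }\mathcal W(S)\text{ has probability}>\rho\big)\le F\rho^{-q}\binom{m+q}q^{-1}. \tag{5}$$

*In particular, if $F\le e^{bq}$, then with probability at least $1-e^{-q}$ all members have probability at most $e^{b+1}q/m$.*

*Proof.* Let $P$ be the l.h.s. of (5) and draw $m+q$ independent patterns. A fixed $B$ is admissible with probability at least $P\rho^q$, because the patterns in $B$ are independent of the others. Summing over $B$ gives (5). The last statement follows from $\binom{m+q}q\ge(m/q)^q$. □

Let $W$ be a random vector with finitely many values in a finite-dimensional space, and let $Y_\tau=\sqrt\tau\,W+\zeta$ with $\zeta$ an independent standard Gaussian vector. The identity of Guo, Shamai and Verdú [12] states that the mutual information, in nats, is

$$I(W;Y_T)=\frac12\int_0^T\mathbb E\big\|W-\mathbb E[W\mid Y_\tau]\big\|^2d\tau . \tag{6}$$

For $x,q\ge0$ put $\varphi(x,q)=x\ln(1+q/x)+q\ln(1+x/q)$, with value $0$ if $xq=0$. This function is symmetric, nondecreasing, concave and homogeneous of degree one. It is therefore superadditive. It also satisfies

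$$\varphi(x,q)\le q+q\ln(1+x/q) . \tag{7}$$

**Lemma 2.** *Let $W$ be a function of a finitely valued random variable $B$ which is independent of $\zeta$. Let $B'$ be a conditionally independent copy of $B$ given $Y_\tau$, with corresponding vector $W'$. Suppose that, for a fixed vector $y$, we have $W\cdot y\ge\theta$ when $B\in E$ and $W\cdot y\le0$ when $B\in F$. Then*

$$\int_0^\infty\mathbb E\big[\mathbf 1_{B\in E}\mathbf 1_{B'\in F}\,(W-W')\cdot y\big]d\tau\le\frac{2\|y\|^2}\theta\,\varphi\big(\Pr(B\in E),\Pr(B\in F)\big). \tag{8}$$

*Proof.* We may assume that both events have positive probability. Let $r,p$ be their posterior probabilities given $Y_\tau$, and let

$$d=\mathbb E[W\mid Y_\tau,B\in E]-\mathbb E[W\mid Y_\tau,B\in F].$$

The integrand equals $\mathbb E[rp\,d\cdot y]$. Since $d\cdot y\ge\theta$, it is at most $\theta^{-1}\|y\|^2\,\mathbb E[rp\|d\|^2]$.

Now condition on the event $B\in E\cup F$, whose probability we call $P$, and let $\chi$ be the indicator of $B\in F$. Under this conditioning $\chi$ is a function of $W$, so $I(\chi;Y_T)=I(W;Y_T)-I(W;Y_T\mid\chi)$. Apply (6) to both terms. By the law of total variance, the difference of the two integrands is the conditioned expectation of $rp\|d\|^2/(r+p)^2$. The conditioned law of $Y_\tau$ has density $(r+p)/P$ with respect to the original one. Therefore

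$$\frac1{2P}\int_0^T\mathbb E\Big[\frac{rp}{r+p}\|d\|^2\Big]d\tau=I(\chi;Y_T)\le H(\chi)=\frac1P\,\varphi\big(\Pr(B\in E),\Pr(B\in F)\big).$$

Using $r+p\le1$ and letting $T\to\infty$ we obtain (8). □

**Lemma 3.** *Let $y_1,\dots,y_N$ have norm at most $R$, and let $\mathcal F$ be a nonempty family of sets of $q$ indices. Suppose that each $B\in\mathcal F$ comes with a pair $(w,\alpha)$ for the training set $(y_i)_{i\notin B}$ such that*

- *$w\cdot y_i\le0$ for all $i\in B$;*
- *at most $L$ training patterns are heavy;*
- *the scaled gap is at most $s_0$.*

*Let $\nu(a)$ be the average over $\mathcal F$ of the number of light training patterns with $a_i>a$. Suppose that the members of $\mathcal F$ can be told apart by at most $D$ adaptively chosen questions "is $i$ in $B$?", as is always the case for $D=N$. Then, for $0<\pi<1$ and $0<k\le D$,*

$$\ln|\mathcal F|\le q\ln\frac1\pi+L\ln\frac1{1-\pi}+2\int_0^1\varphi(\pi\nu(a),q)\,da+32s_0\ln\frac Dk+2k . \tag{9}$$

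*Proof.* We work in the span of the finitely many vectors involved, and set $\alpha_i=0$ for $i\in B$.

We first compare two members $B,B'$ with pairs $(w,\alpha),(w',\alpha')$ and gaps $G,G'$. Put $u=w-w'$, $v=\sum_i\alpha_iy_i$ and $v'=\sum_i\alpha'_iy_i$. Then

$$\|u\|^2=u\cdot(w-v)-u\cdot(w'-v')+\sum_i(\alpha_i-\alpha_i')\,u\cdot y_i .$$

The first two terms add up to at most $\frac12\|u\|^2+\|w-v\|^2+\|w'-v'\|^2$. For $i\notin B\cup B'$, with $z=w\cdot y_i$ and $z'=w'\cdot y_i$, we have

$$(\alpha_i-\alpha_i')(z-z')=g(z,\alpha_i)+g(z',\alpha_i')-g(z,\alpha_i')-g(z',\alpha_i)\le g(z,\alpha_i)+g(z',\alpha_i').$$

Indices in $B\cap B'$ contribute nothing. On account of (1),

$$\tfrac12\|w-w'\|^2\le2G+2G'+X+X',\qquad X=\sum_{i\in B'\setminus B}\alpha_i\,(w-w')\cdot y_i , \tag{10}$$

where $X'$ is $X$ with the two members interchanged.

Now let $B$ be uniform on $\mathcal F$ and let $W$ be its weight vector. Form a random set $Z$ which contains $B$, contains no heavy index, and contains each light index independently with probability $\pi$. Take the noise $\zeta$ independent of $(B,Z)$ and put $T=16R^2\theta^{-2}\ln(D/k)$. We bound in turn the three terms of

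$$\ln|\mathcal F|=H(B)=I(B;Z)+I(B;Y_T\mid Z)+H(B\mid Y_T,Z). \tag{11}$$

*The first term* is at most the mean relative entropy of the law of $Z$ given $B$ with respect to any fixed law. We choose the law that includes each index independently with probability $\pi$. This gives

$$I(B;Z)\le q\ln\frac1\pi+L\ln\frac1{1-\pi} . \tag{12}$$

*The second term* equals $I(W;Y_T\mid Z)$. Let $B'$ be a conditionally independent copy of $B$ given $(Y_\tau,Z)$. By (10) and symmetry,

$$\mathbb E\big\|W-\mathbb E[W\mid Y_\tau,Z]\big\|^2=\tfrac12\mathbb E\|W-W'\|^2\le4s_0\theta^2/R^2+2\,\mathbb EX .$$

Thus (6), applied conditionally on $Z$, yields

$$I(B;Y_T\mid Z)\le32s_0\ln\frac Dk+\int_0^T\mathbb EX\,d\tau . \tag{13}$$

Fix $Z$. Both $B$ and $B'$ lie in $Z$, and every $i\in Z\setminus B$ is light for $B$. Such an index has $W\cdot y_i\ge\theta$ and

$$\alpha_i=\frac{\theta}{\|y_i\|^2}\int_0^1\mathbf 1_{a_i>a}\,da .$$

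For each $i\in Z$ with $y_i\ne0$ and each $a\in(0,1)$, apply Lemma 2 to the events $\{i\notin B,\ a_i>a\}$ and $\{i\in B\}$. Integrating over $a$ and summing over $i$ we get

$$\int_0^T\mathbb E[X\mid Z]\,d\tau\le2\int_0^1\sum_{i\in Z}\varphi\big(\Pr(i\notin B,\,a_i>a\mid Z),\ \Pr(i\in B\mid Z)\big)\,da .$$

The second arguments of $\varphi$ sum to $q$. The sum of the first arguments has expectation $\pi\nu(a)$ over $Z$. Superadditivity and Jensen's inequality therefore give

$$\int_0^T\mathbb EX\,d\tau\le2\int_0^1\varphi(\pi\nu(a),q)\,da . \tag{14}$$

*For the third term*, guess that $i\in B$ exactly when $i\in Z$ and $Y_T\cdot y_i<\sqrt T\theta/2$. Given $(B,Z)$, the Gaussian tail bound shows that each guess is wrong with probability at most $\exp(-T\theta^2/(8R^2))=(k/D)^2$.

For $j\le D$, let the bit $b_j$ record whether the answer to the $j$-th question differs from the guess, with $b_j=0$ if that question is not asked. The set $B$ can be reconstructed from $Y_T$, $Z$ and these bits. The index in the $j$-th question is a function of $B$, so $\Pr(b_j=1)\le(k/D)^2$. A bit with mean $x$ has entropy at most $2\sqrt x$. Hence $H(B\mid Y_T,Z)\le2k$, and together with (11)–(14) this proves (9). □

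*Proof of Theorem 1.* Fix an integer $1\le q\le m$ and define $s_0\le q$ by $\lambda(s_0)=q$. Let $\mathcal W(S)$ consist of the error regions $\{y:w\cdot y\le0\}$ of the pairs $(w,\alpha)$ with $\sum_i\psi(a_i)\le q$ and $s\le s_0$. Choose one pair for each admissible set, and apply Lemma 3 with $\pi=\frac12$, $L=k=q$ and $D=m+q$.

We have $s_0\ln(D/k)\le\lambda(s_0)=q$ and $\int_0^1\omega\nu\,da\le q$. By Jensen's inequality,

$$\int_0^1\ln\Big(1+\frac{\nu}{2q}\Big)da=\kappa+\int_0^1\ln\Big(\omega+\frac{\omega\nu}{2q}\Big)da\le\kappa+\ln\frac32 .$$

Hence (7) and (9) give $\ln|\mathcal F|\le(39+2\kappa)q$. By Lemma 1, with probability at least $1-e^{-q}$ all these pairs have $\mathrm{er}(w)\le e^{40+2\kappa}q/m$.

The failure probabilities for $q\ge\ln(2/\delta)$ sum to less than $\delta$. For a given pair, take the least integer $q\ge\max\{\sum_i\psi(a_i),\lambda(s),\ln(2/\delta)\}$. This proves (4) if $q\le m$, and (4) is trivial otherwise. □

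*Remark 1.* For pairs with zero gap the distribution need not be bounded, since in Lemma 3 we may take $R$ to be the largest norm among the $N$ vectors. With $\psi(a)=a$, the exact hard margin SVM satisfies

$$\mathrm{er}(w^*)\le\frac Cm\Big(\sum_i\min\{1,\alpha_i^*\|y_i\|^2\}+\ln\frac e\delta\Big).$$

The sum is at most $N_{\rm sv}$ and at most $\max_i\|y_i\|^2/\gamma_{\rm d}^2$. This special case thus contains both the support vector bound and the theorem of [14]. At the other extreme, $\alpha=0$ gives the uniform bound $\lambda(K)/m$.

*Remark 2.* The gain can be almost a factor of $m$. Let $y=\mu e_0+e_j$, where $e_0,e_1,\dots$ are orthonormal, $j$ is uniform on $\{1,\dots,m^3\}$ and $\mu^2=(\ln m)^3/m$. With high probability no $j$ is repeated, and then $\alpha_i^*=1/(1+m\mu^2)$ for all $i$. Thus $N_{\rm sv}/m=1$, and $K/m$ is of order $(\ln m)^{-3}$. With $\psi(a)=\exp(1-a^{-1/2})$ the sum in (4) tends to zero, so the bound is of order $\ln(e/\delta)/m$.

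*Remark 3.* A Perceptron-like algorithm produces its weight vector as a nonnegative combination of the patterns. After scaling we have $w=\sum_i\alpha_iy_i$ with $\min_iw\cdot y_i=1$, and the hard margin gap is $\|w\|^2-\sum_i\alpha_i$. The quantities in (4) are therefore available without knowledge of the maximum margin. Since (4) is uniform, it remains valid if they are used to decide when to stop.

## 4 The Price of Approximation

Taking $\alpha=\alpha^*$ in Theorem 1 and using (2), we find that with probability at least $1-\delta$, for all $\epsilon$, every $\epsilon$-approximate hyperplane has

$$\mathrm{er}(w)\le\frac Cm\Big(\min\{K,N_{\rm sv}\}+\epsilon K\ln\Big(e+\frac m{\epsilon K}\Big)+\ln\frac e\delta\Big). \tag{15}$$

In particular, an accuracy $\epsilon$ of order $1/\ln(e+m/K)$ suffices for the optimal rate $K/m$. The next theorem shows that the first term may be replaced by the true margin error of the SVM, with coefficient one. It therefore applies even when $K$ exceeds $m$, whatever the reason for which the SVM generalises.

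**Theorem 2.** *Fix $\theta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $w$ with $w\cdot y_i\ge1$ for all $i$ satisfies*

$$\Pr(w\cdot y\le0,\ w^*\cdot y\ge\theta)\le\frac Cm\Big(\lambda(s)+\ln\frac e\delta\Big),\qquad s=\frac{R^2(\|w\|^2-\|w^*\|^2)}{2\theta^2} . \tag{16}$$

*In particular, every $\epsilon$-approximate hyperplane has*

$$\mathrm{er}(w)\le\Pr(w^*\cdot y<\theta)+\frac Cm\Big(\lambda(\epsilon K/\theta^2)+\ln\frac e\delta\Big). \tag{17}$$

*Proof.* Fix $q\le m$ and $s_0$ with $\lambda(s_0)=q$. Let $\mathcal W(S)$ consist of the regions on the l.h.s. of (16) with $s\le s_0$. We show that any $m+q$ patterns have at most $e^{32q}$ admissible sets. Lemma 1 and the union bound over $q$ then prove (16) as before, and (2) gives (17).

We describe sets by the positions of the mistakes of a Perceptron, as in [1]. Fix offsets $c_1,\dots,c_{m+q}$. Say that a set of indices *fits* a vector $v$ if it contains every $i$ with $v\cdot y_i+c_i\le-\theta/2$ and no $i$ with $v\cdot y_i+c_i\ge\theta/2$.

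To build such a set, start with $x=0$ and go once through the indices. Include $i$ if $x\cdot y_i+c_i<0$ and exclude it otherwise. If this decision is incompatible with fitting $v$, reverse it and update $x$. The update subtracts $\theta y_i/(2R^2)$ if $i$ has to be included, and adds the same vector if it has to be excluded. Each reversal lowers $\|v-x\|^2$ by at least $\theta^2/(4R^2)$.

If $R^2\|v\|^2\le2\theta^2s_0$, there are thus at most $8s_0$ reversals, and their positions determine the set. So there is a list of sets, depending only on the patterns and the offsets, which contains a fitting set for each such $v$. Its length is at most

$$\sum_{j\le8s_0}\binom{m+q}j\le\exp\Big(8s_0+8s_0\ln\Big(1+\frac{m+q}{8s_0}\Big)\Big)\le e^{16q}.$$

Let $B$ be admissible, with vectors $w$ and $w^*$, and put $v=w-w^*$. By (1) and the equality in (2), $R^2\|v\|^2\le2\theta^2s_0$.

First take all offsets equal to $\theta/2$. A set that fits $v$ contains $B$, because $v\cdot y_i\le-\theta$ on $B$. It contains no training pattern with $w^*\cdot y_i=1$, because there $v\cdot y_i\ge0$. Its complement thus consists of training patterns and includes all the active constraints. By the optimality conditions, the SVM solution for this complement is $w^*$. Hence there are at most $e^{16q}$ possibilities for $w^*$.

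Given $w^*$, take the offsets $c_i=w^*\cdot y_i-\frac12$. Then $v\cdot y_i+c_i=w\cdot y_i-\frac12$, and the only set that fits $v$ is $B$. So each $w^*$ accounts for at most $e^{16q}$ admissible sets. □

We shall see in Sect. 6 that the logarithm of $m$ in (15) and (17) is needed for arbitrary approximate solutions. Perceptron-like algorithms do better.

Call an algorithm *cyclic* if it is deterministic, starts from a fixed state, visits the patterns repeatedly in the order in which they were drawn, and stops after an epoch without updates. Its state changes only when the visited pattern satisfies a misclassification condition. The condition and the update depend only on the state and on that pattern, and the condition holds whenever the current weight vector gives the pattern a nonpositive score. ALMA and CRAMMA are cyclic when their parameters, including $R$, are fixed in advance.

**Theorem 3.** *Fix a cyclic algorithm, a number $\Lambda\ge e$ and the parameters of Theorem 1. With probability at least $1-\delta$ the following holds. If the algorithm stops after $t$ updates, then all positive multiples $w$ of its output and all $\alpha\ge0$ with finite gap satisfy (4) with $\lambda(s)$ replaced by $s\ln\Lambda+t/\Lambda$.*

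*Proof.* We repeat the proof of Theorem 1, now with the restrictions $\sum_i\psi(a_i)\le q$, $s\le s_0=q/\ln\Lambda$ and $t\le\Lambda q$. Lemma 1 applies, since it preserves the order of the training patterns.

To identify an admissible $B$, run the algorithm on all $m+q$ patterns. The first time that a pattern satisfies the misclassification condition, ask whether it belongs to $B$. If it does, skip it then and thereafter. This reproduces the run on the complement of $B$. Every negative answer is followed by an update. Every index of $B$ is asked about by the last epoch, since its final score is nonpositive.

We may therefore take $D=\lfloor\Lambda q\rfloor+q$ in Lemma 3. With $k=q$ this gives $s_0\ln(D/k)\le2q$. The rest of the proof is unchanged apart from the constant. □

*Remark 4.* Fix $\epsilon$, and suppose that the run ends with an $\epsilon$-approximate hyperplane after $t\le K\epsilon^{-c}$ updates, where $c$ is a constant. Bounds of this form hold for ALMA on normalised patterns [9] and, with suitably tuned parameters, for CRAMMA [20, Remark 1]. Choosing $\Lambda=e\,\epsilon^{-c-1}$ replaces the middle term of (15) by $O(\epsilon K\ln(e/\epsilon))$. Such algorithms thus attain the optimal rate $(K+\ln(e/\delta))/m$ at every accuracy, with a constant independent of $\epsilon$. The earlier bounds give $\min\{t,\lambda(K)\}/m$.

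## 5 Soft Margin Extension

Theorem 1 already covers every convex loss, but it multiplies the number of margin errors by a constant. When that number is a sizeable fraction of $m$, one wants the constant to be one. Let

$$M=\#\{i:w\cdot y_i<\theta\},\qquad A=\sum_{i:\,w\cdot y_i\ge\theta}a_i .$$

**Theorem 4.** *Fix $\ell$, $\theta$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $w$ and all $\alpha\ge0$ with finite gap satisfy*

$$\mathrm{er}(w)\le\frac Mm+\frac Cm\Big(A\ln\Big(e+\frac MA\Big)+\sqrt{Mk_0}+k_0\Big),\qquad k_0=\lambda(s)+\ln\frac{e(M+2)}\delta , \tag{18}$$

*where the term containing $A$ vanishes if $A=0$.*

*Proof.* Fix integers $M\ge0$ and $1\le q\le m$, and put $k=q^2/(M+q)\le q$. Define $A_0\le q$ by $A_0\ln(e+M/A_0)=q$, and $s_0\le k$ by $\lambda(s_0)=k$. Consider the pairs with $M$ margin errors, $A\le A_0$ and $s\le s_0$. Apply Lemma 3 with $L=M+q$, $\pi=q/(M+2q)$ and $D=m+q$.

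The first two terms of (9) add up to at most $q\ln(e(M+2q)/q)$. Since $\int_0^1\nu\,da\le A_0$, the properties of $\varphi$ give

$$\int_0^1\varphi(\pi\nu,q)\,da\le\pi\varphi(A_0,M+2q)\le2\pi A_0\ln\Big(e+\frac{M+2q}{A_0}\Big)\le4\pi q\le4k .$$

Moreover, $s_0\ln(D/k)\le s_0\ln(2m/s_0)\le2k$. Hence

$$|\mathcal F|\le\big(e(M+2q)/q\big)^qe^{74k}.$$

By Stirling's inequality, $\binom{m+q}q\ge m^q/q!\ge(em/q)^q/(e\sqrt q)$. Take

$$\rho=\frac{M+2q}m\,e^{85k/q}\le\frac{M+Cq}m .$$

By (5), the probability that one of our pairs has error above $\rho$ is at most $e\sqrt q\,e^{-11k}$.

We use only those $(M,q)$ for which $k\ge\ln(e(M+2)/\delta)$. For them $q\le k+\sqrt{Mk}\le e^{2k}$, and therefore $e^{-11k}\le\delta e^{-2}(M+2)^{-2}q^{-3}$. The failure probabilities thus sum to less than $\delta$.

For a given pair choose $q=\lceil A\ln(e+M/A)+\sqrt{Mk_0}+k_0\rceil$. Then $A\le A_0$ and $k\ge k_0$, and (18) follows. If this $q$ exceeds $m$, (18) is trivial. □

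*Remark 5.* Uniform bounds necessarily contain a term of order at least $\sqrt{MR^2\|w\|^2/\theta^2}\,/m$ [11,18]. In (18) the duality gap takes the place of $\|w\|^2$ under the square root, and it vanishes at the optimum.

*Remark 6.* The soft margin objective of [19,20] is

$$\mathcal J(w)=\|w\|^2+\Delta^{-2}\sum_i\xi_i^2,\qquad \xi_i=\max\{0,1-w\cdot y_i\}.$$

It corresponds to $\ell(z)=\max\{0,1-z\}^2/(2\Delta^2)$. For any $w$, the choice $\alpha_i=\xi_i/\Delta^2$ makes all the terms $g$ in (1) vanish and leaves $G=\|\nabla\mathcal J(w)\|^2/8$. Fix $\Delta\ge R$ and $\theta=\frac12$. Theorem 1 then gives, simultaneously for all $w$,

$$\mathrm{er}(w)\le\frac{Ce^{2\kappa}}m\Big(\sum_i\psi(\min\{1,2\xi_i\})+\lambda\big(R^2\|\nabla\mathcal J(w)\|^2\big)+\ln\frac e\delta\Big).$$

At the optimum this is a margin distribution bound with no separate capacity term.

*Remark 7.* Theorem 2 also holds for this objective, for all $w$. Here $w^*$ is the minimiser of $\mathcal J$ and $s=(R^2+\Delta^2)(\mathcal J(w)-\mathcal J(w^*))/(2\theta^2)$.

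To see this, give each of the $m+q$ patterns a private coordinate of size $\Delta$, as in [8]. Extend $w$ by $\xi_i/\Delta$ on the training patterns and by $0$ on $B$. The extension satisfies the hard margin constraints, has squared norm $\mathcal J(w)$ and leaves the scores on $B$ unchanged. The extension of $w^*$ is the hard margin solution in the extended space [19,20]. The count in the proof of Theorem 2 therefore applies there.

By [20, Theorem 2], an algorithm that reaches a fraction $1-\epsilon$ of the extended margin provides a $w$ with $\mathcal J(w)\le(1-\epsilon)^{-2}\mathcal J(w^*)$. Also $\mathcal J(w^*)\le\mathcal J(0)=m/\Delta^2$. For $\Delta\ge R$ we get $s\le6\epsilon m/\theta^2$, and so

$$\mathrm{er}(w)\le\Pr(w^*\cdot y<\theta)+\frac{C\epsilon}{\theta^2}\ln\Big(e+\frac{\theta^2}\epsilon\Big)+\frac Cm\ln\frac e\delta .$$

The accuracy needed to come within a given distance of the margin error of the SVM is thus independent of the distribution and of the sample size.

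## 6 Lower Bounds

We now show that the dependence on $\epsilon$ is optimal and that the class of functions $\psi$ is nearly the largest possible. The first construction uses unseen atoms, in the spirit of [11].

**Theorem 5.**

1. *There is a constant $c>0$ such that, whenever $\epsilon\le\frac12$ and $2\le\epsilon K\le cm$, some distribution on the unit ball has the following property. With probability at least $\frac12$, we have $\gamma_{\rm d}^{-2}=K$, the SVM needs one support vector and satisfies $w^*\cdot y=1$ almost surely, and yet some $\epsilon$-approximate hyperplane has error at least $\lambda(\epsilon K)/(16m)$.*
2. *Let $\psi:[0,1]\to[0,1]$ satisfy $\psi(a)^a\to0$ as $a\to0$. Then (4) fails with any constant in place of $Ce^{2\kappa}$, even for the exact hard margin SVM.*

*Proof.* 1. Put $u=\lfloor\epsilon K/2\rfloor\ge\epsilon K/4$ and $N=\lceil m/\ln(m/u)\rceil$. Let $y=K^{-1/2}e_0$ with probability $\frac12$, and let $y=K^{-1/2}e_0+e_j/2$ with probability $1/(2N)$ for each $j=1,\dots,N$. Since $K\ge4$, these patterns lie in the unit ball. The first of them appears with probability $1-2^{-m}$, and it then determines $w^*=\sqrt K\,e_0$ by itself.

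The expected number of indices $j$ absent from the sample is

$$N\Big(1-\frac1{2N}\Big)^m\ge N2^{-m/N}\ge u\,\frac{(m/u)^{1-\ln2}}{\ln(m/u)}\ge16u ,$$

provided that $c$ is small. The absences are negatively correlated, so the variance of their number is at most its mean. By Chebyshev's inequality, with probability above $0.9$ there is a set $U$ of $u$ absent indices.

The vector $w=\sqrt K\,e_0-2\sum_{j\in U}e_j$ has score $1$ on the whole sample. It achieves a fraction $(1+4u/K)^{-1/2}\ge1-\epsilon$ of the maximum margin. Its error is

$$\frac u{2N}\ge\frac{u\ln(m/u)}{4m}\ge\frac{\lambda(\epsilon K)}{16m}.$$

2. Suppose that (4) holds with a constant $C_0\ge1$, and put $x=1/(2C_0)$. By assumption there is a $C_1$ such that $j\psi(1/j)\le C_1x^j$ for all $j\ge1$. Let $y$ be uniform on $N$ orthonormal vectors, let $\mu=\ln N/(1-x)$ and let $m=\lceil\mu N\rceil$. The SVM is the sum of the distinct observed vectors. Each copy of a vector observed $j$ times may be given the multiplier, and hence the load, $1/j$.

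For large $N$ a given vector is absent with probability at least $e^{-\mu}/2$. Conditionally on this event, the expectation of $\sum_i\psi(a_i)$ is at most $C_1Ne^{-(1-x)\mu}=C_1$. The conditional probability that another vector is absent is at most $Ne^{-\mu}=e^{-x\mu}$, which tends to zero.

We apply Markov's inequality and sum over the choice of the absent vector. With probability at least $e^{-x\mu}/4$, exactly one vector is absent and $\sum_i\psi(a_i)\le4C_1$. The error is then $1/N\ge\mu/m$. With $\delta=e^{-x\mu}/5$, (4) would imply $\mu\le C_0(4C_1+x\mu+\ln(5e))$. This is false for large $N$. □

*Remark 8.* The terms $K/m$ and $\ln(1/\delta)/m$ are unavoidable in the worst case, by the lower bound of [6] applied to $\lfloor K\rfloor$ orthonormal patterns with arbitrary labels. Thus, in the range of part 1, the worst-case error of $\epsilon$-approximate hyperplanes has exactly the order

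$$\min\Big\{1,\ \frac1m\Big(K+\lambda(\epsilon K)+\ln\frac1\delta\Big)\Big\}$$

for small $\delta$. Part 2 shows that the plain leave-one-out count cannot be used in (4). The function $\exp(1-a^{-\beta})$ is allowed for every $\beta<1$ and for no $\beta>1$. We do not settle the case $\beta=1$.

## 7 Conclusions

We obtained a bound of leave-one-out type which holds with high probability for all approximate solutions of hard and soft margin problems. It contains the sharp radius-margin, support vector and uniform margin bounds for separable data, and it can be far smaller than any of them. We also determined what is gained by approaching the maximum margin. The error attributable to incomplete optimisation is at most of order $\epsilon K\ln(e+m/(\epsilon K))/m$ for every distribution, and some distributions attain this order. For cyclic Perceptron-like algorithms with the usual update bounds the logarithm reduces to $\ln(e/\epsilon)$.
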